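# Random Temperature: Linking Non-Expansion and Exploration in Soft-Greedy Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft-greedy policy should explore well, and its Bellman backup should be a non-expansion. We show that one device connects these two requirements: multiply the inverse temperature by a fresh uniform random number before each action. With finitely many actions and mild smoothness, a policy that is the gradient of a potential has a non-expansive backup exactly when it has this form. Resmax is one example. Another is a policy for mellowmax that needs no root finding. Under three further conditions, which both examples satisfy, non-expansion implies square-root regret in realizable contextual bandits.

The same device handles continuous actions. Suppose the true action-values are concave and Lipschitz on a compact convex subset of $\mathbb R^d$. An exactly optimized, entropy-regularized Gaussian policy with random temperature then has a non-expansive backup and regret $\tilde O(d\sqrt{NR})$ over $N$ rounds. Here $R$ bounds the cumulative squared error of the value estimates, which need not be concave. The best earlier bound known to us has $d^2$ in place of $d$. We prove that the new rate is optimal up to logarithmic factors for large $d$ and $N$.

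## 1 Introduction

An on-policy method such as Expected Sarsa uses its soft-greedy policy twice: to choose actions, and to average the next action-values in the update. The first use calls for exploration. The second calls for a non-expansion, the standard condition under which the updates have a unique fixed point (Littman & Szepesvári, 1996).

The familiar policies each fall short. The $\varepsilon$-greedy policy treats all non-greedy actions alike. Softmax abandons trailing actions exponentially fast, and its backup can expand distances. Mellowmax repairs the backup, but its usual policy solves an equation for the temperature in every state (Asadi & Littman, 2017). Miahi et al. (2023) proposed resmax, which weights actions by their inverse gaps. They proved that it is a non-expansion and found in experiments that it explores well. Their work leaves open whether these two properties are related, and it covers only finite action sets.

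Exploration from value estimates is best understood in contextual bandits. Inverse-gap weighting is due to Abe & Long (1999), and Foster & Rakhlin (2020) showed that it turns small squared error into square-root regret. There are extensions to values that are linear in the action (Zhu et al., 2022). For concave values, Bubeck & Eldan (2018) and Lattimore (2020) built exploratory distributions by geometric arguments. Through minimax duality, Foster et al. (2021) obtained from the latter a decision-estimation bound of order $d^4$. This gives regret $\tilde O(d^2\sqrt{NR})$, with a policy defined by a minimax problem over all concave functions.

In this work, we trace both properties of resmax to a random temperature and use that explanation to construct new policies. We prove three main results.

1. For finitely many actions, a shift-invariant policy with a non-expansive backup has square-root regret, provided it meets three simple conditions. Conversely, any fixed policy with such a guarantee agrees with inverse-gap weighting up to constant factors (Section 4).
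2. Among gradient policies whose backup is continuous, and smooth away from ties, non-expansion is equivalent to having a uniformly random inverse temperature (Section 5).
3. For concave Lipschitz values on a compact convex action set, a Gaussian policy with random temperature is non-expansive and has regret $\tilde O(d\sqrt{NR})$. The dependence on $d$ is optimal up to logarithms (Section 6 and Appendix B).

**Remark:** Our regret bounds are stated in terms of the estimation error $R$. Standard regression controls $R$ in realizable contextual bandits. The bounds also hold in Markov decision processes (MDPs), but we do not control $R$ there. We assume that the Gaussian policy is optimized exactly and make no claim about its running time.

## 2 Background

A *policy* $\pi$ maps the action-values $q:\mathcal A\to\mathbb R$ of a state to a distribution on the action set $\mathcal A$. Its *backup* is
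$$T_\pi(q)\doteq\mathbb E_{a\sim\pi(q)}[q(a)].$$
An operator $T$ is a *non-expansion* if $|T(q)-T(q')|\le\|q-q'\|_\infty$ for all $q,q'$.

With $A\ge2$ actions, we write the values as $x\in\mathbb R^A$ and the gaps as $\delta_a\doteq\max_b x_b-x_a$. Resmax gives each non-greedy action probability $\eta/(A\eta+\delta_a)$ and divides the rest equally among the greedy actions. Mellowmax is the operator $\omega\log(\frac1A\sum_a e^{x_a/\omega})$.

We measure exploration over $N$ rounds. Round $n$ has unknown true values $q_n:\mathcal A\to[0,1]$ and known estimates $\hat q_n:\mathcal A\to[0,1]$. Both may depend on the past and on the current state, and both are fixed before the action $a_n$ is drawn. The regret and the error bound $R$ are given by
$$\mathrm{Reg}_N\doteq\mathbb E\sum_{n=1}^N\Big[\max_a q_n(a)-q_n(a_n)\Big],\qquad \mathbb E\sum_{n=1}^N\big(\hat q_n(a_n)-q_n(a_n)\big)^2\le R. \tag{1}$$

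Consider a contextual bandit with rewards in $[0,1]$ whose mean reward function lies in a finite class $\mathcal F$. Exponentially weighted averaging achieves $R=2\log|\mathcal F|$ (Cesa-Bianchi & Lugosi, 2006, Chapter 3). In an episodic MDP with returns in $[0,1]$, taking $q_n$ to be the optimal action-values at step $n$ makes $\mathrm{Reg}_N$ the usual regret.

Throughout, $|\cdot|$ is the Euclidean norm and $Z$ is a standard Gaussian vector. All functions and selections of optimizers are taken to be measurable.

## 3 The Random-Temperature Policy

Let $\{w_\theta\}$ be a family of action distributions, and let $\Omega(\theta)$ be a penalty with minimum zero. The regularized greedy choice at inverse temperature $t$ is
$$\theta_t\in\arg\max_\theta\ \big\{t\,\mathbb E_{w_\theta}[q]-\Omega(\theta)\big\}.$$
We assume that the maximum is attained for bounded $q$. The **random-temperature policy** with parameter $\beta>0$ draws $t$ uniformly from $[0,\beta]$ and then draws an action from $w_{\theta_t}$.

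*Property* 3.1. For bounded $q$, the backup of this policy is
$$T_\pi(q)=\max_\theta\big\{\mathbb E_{w_\theta}[q]-\Omega(\theta)/\beta\big\}. \tag{2}$$
In particular, it is a non-expansion.

*Proof.* The function $\phi(t)\doteq\max_\theta\{t\,\mathbb E_{w_\theta}[q]-\Omega(\theta)\}$ is convex and Lipschitz, with $\phi(0)=0$. The number $\mathbb E_{w_{\theta_t}}[q]$ is a subgradient at $t$, so it equals $\phi'(t)$ almost everywhere. Averaging over $[0,\beta]$ gives $T_\pi(q)=\phi(\beta)/\beta$. Each term in the maximum in (2) is a non-expansion of $q$, and hence so is the maximum. $\square$

For example, take all distributions on $A$ actions, penalized by their relative entropy to the uniform distribution. Then $w_{\theta_t}$ is softmax, and (2) is mellowmax with $\omega=1/\beta$. So **softmax at temperature $\omega/U$, with $U$ uniform on $(0,1)$, has exactly the mellowmax backup**.

The calculus here is classical. It is known as thermodynamic integration (see Gelman & Meng, 1998) and as the diagonal formula of Aumann & Shapley (1974). Kozuno et al. (2017) use its differential form for mellowmax. The right side of (2) is the regularized backup of Geist et al. (2019). Krishnamurthy et al. (2023) use a related randomization, over sets of near-greedy actions, in contextual bandits.

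## 4 Non-Expansion Forces Exploration

In this section the action set is finite. We first derive a regret bound from non-expansion, and then show that the resulting action probabilities are essentially necessary.

### 4.1 Square-Root Regret

Let $\pi$ be *shift-invariant*, meaning that it is unchanged when a constant is added to all values. Let $e_a$ be the $a$th coordinate vector. We use three conditions.

- **(C1)** The loss from softness is bounded: $\max_a x_a-T_\pi(x)\le\kappa$ for all $x$.
- **(C2)** Given its gap, an action is least likely when all its rivals tie for the lead: $\pi_a(x)\ge\pi_a(-\delta_ae_a)$.
- **(C3)** Nearly greedy actions are tried: $\pi_a(-\delta e_a)\ge p_0>0$ for all $a$ and all $0\le\delta\le1$.

Softmax satisfies all three, so these conditions alone do not prevent exponentially small probabilities.

*Property* 4.1. Let $\pi$ be shift-invariant and satisfy (C1)–(C3), and let $T_\pi$ be a non-expansion. Then
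$$\pi_a(x)\ge\frac{p_0}{\max(1,\delta_a)}. \tag{3}$$
Moreover, drawing $a_n\sim\pi(\beta\hat q_n)$ with $\beta=2\sqrt{p_0(\kappa+1)N/R}$ gives
$$\mathrm{Reg}_N\le\sqrt{(\kappa+1)NR/p_0}.$$

*Proof.* The backup is monotone, by an observation of Crandall & Tartar (1980). Indeed, if $x\le y$ and $c=\|x-y\|_\infty$, then
$$T_\pi(x)+c-T_\pi(y)=T_\pi(x+c\mathbf 1)-T_\pi(y)\le c.$$
Therefore $\delta\,\pi_a(-\delta e_a)=-T_\pi(-\delta e_a)$ is nondecreasing in $\delta$. It is at least $p_0$ at $\delta=1$. Together with (C2) and (C3), this proves (3).

The rest follows Foster & Rakhlin (2020). Fix a round, and let $p=\pi(\beta\hat q)$, $u=q-\hat q$ and $\sigma^2=\sum_ap_au_a^2$. Let $b$ maximize $q$, and let $\delta_a$ denote the gaps of $\hat q$. The expected regret of the round is
$$\sum_ap_a\delta_a-\delta_b+\Big(u_b-\sum_ap_au_a\Big).$$
The first sum is at most $\kappa/\beta$ by (C1). The variance of $u$ under $p$ is at most $\sigma^2$, so the bracket is at most
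$$\frac{\sigma}{\sqrt{p_b}}\le\frac{p_0}{\beta p_b}+\frac{\beta\sigma^2}{4p_0}\le\frac1\beta+\delta_b+\frac{\beta\sigma^2}{4p_0},$$
where the last step uses (3). Summing over rounds gives $N(\kappa+1)/\beta+\beta R/(4p_0)$, which is the stated bound. $\square$

Resmax with $\eta=1/A$ meets the conditions with $\kappa=1$ and $p_0=1/(2A)$. This recovers the known $O(\sqrt{ANR})$ rate.

The random-temperature mellowmax policy with $\omega=1$ inherits (C2) from softmax and has $\kappa=\log A$. We may take $p_0=1/(2A)$, because $\int_0^1e^{-t}dt>1/2$. Its regret is therefore at most $\sqrt{2A(1+\log A)NR}$.

### 4.2 A Deterministic Temperature Is Not Enough

*Property* 4.2. Let $C\ge1$ and $N\ge64C^2$. Let $\pi$ be any policy, possibly tuned to $N$. Suppose that drawing $a_n\sim\pi(\hat q_n)$ gives $\mathrm{Reg}_N\le C\sqrt N$ whenever (1) holds with $R=1$. Then for all $x\in[0,\frac12]^A$ and all $a$,
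$$\frac{1}{64C^2(1+\sqrt N\delta_a)}\le\pi_a(x)\le\frac{2C}{1+\sqrt N\delta_a}. \tag{4}$$

*Proof.* Write $p=\pi_a(x)$. Taking $q_n=\hat q_n=x$ in every round gives $Np\delta_a\le C\sqrt N$. With $p\le1$, this proves the upper bound.

For the lower bound, we may assume $p\le\frac12$. Put $\Delta=\max(\delta_a,4C/\sqrt N)\le\frac12$. Let the true values equal $x$, except that action $a$ has value $\max_bx_b+\Delta$. Let the estimates equal $x$ for the first
$$k=\min\big(N,\lfloor1/(4\Delta^2p)\rfloor\big)$$
rounds, with $k=N$ if $p=0$, and let them be exact afterwards.

The total expected error is at most $4\Delta^2pk\le1$, and the regret is at least $k\Delta/2$. The case $k=N$ would give regret at least $2C\sqrt N$, so $k<N$. Hence $k\ge1/(8\Delta^2p)$, and so $1/(16\Delta p)\le C\sqrt N$. This gives the lower bound. $\square$

Now let $A\ge3$, and consider three actions with gaps $0$, $\frac14$ and $\frac12$. Every softmax distribution satisfies $\pi_1\pi_3=\pi_2^2$. Under (4), the left side has order $N^{-1/2}$ and the right side has order $N^{-1}$.

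Thus no softmax policy whose temperature is a deterministic function of the estimates and $N$ can have this guarantee with a constant $C$. This includes the mellowmax policy of Asadi & Littman (2017), although it shares its backup with the policy of Section 3. Cesa-Bianchi et al. (2017) give related negative results for temperature schedules.

## 5 Non-Expansive Gradient Policies Have a Random Temperature

We now prove a converse to Section 3. Let $\mathcal U\subset\mathbb R^A$ be the set of vectors with distinct entries. Call an operator *regular* if it is continuous on $\mathbb R^A$ and continuously differentiable on $\mathcal U$. Call $\pi$ a *gradient policy* if $\pi=\nabla\Phi$ on $\mathcal U$ for some continuously differentiable $\Phi:\mathcal U\to\mathbb R$.

Gradient policies include softmax and $\varepsilon$-greedy, as well as greedy selection after adding noise with a fixed joint density. Resmax is also one, with $\Phi(x)=\max_ax_a-\eta\sum_a\log(A\eta+\delta_a)$.

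*Property* 5.1. For a gradient policy $\pi$ with regular backup $T$, the following are equivalent.

- **(a)** $T$ is a non-expansion.
- **(b)** For every $x\in\mathcal U$ and every $a$, the function $t\mapsto t\,\pi_a(tx)$ is nondecreasing on $(0,\infty)$.
- **(c)** There is a policy $w$ with $\pi(x)=\int_0^1w(tx)\,dt$ on $\mathcal U$.

Furthermore, let $T$ be any regular non-expansion with $T(0)=0$ and $T(x+c\mathbf 1)=T(x)+c$. Then $T$ is the backup of a gradient policy. This policy is unique on $\mathcal U$, where it equals $\int_0^1\nabla T(tx)\,dt$.

*Proof.* For $x\in\mathcal U$ and $0<s<t$, we have $\Phi(tx)-\Phi(sx)=\int_s^tT(ux)\,du/u$. Differentiating in $x$ gives
$$t\,\pi(tx)-s\,\pi(sx)=\int_s^t\nabla T(ux)\,du. \tag{5}$$
The coordinates on the left sum to $t-s$, so those of $\nabla T$ sum to one. Consequently, $\|\nabla T\|_1\le1$ exactly when $\nabla T\ge0$.

A segment between two points of $\mathcal U$ leaves $\mathcal U$ at only finitely many points. By continuity, (a) is therefore equivalent to $\|\nabla T\|_1\le1$ on $\mathcal U$, which is the test used by Miahi et al. (2023). By (5), this is equivalent to (b).

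When (a) holds, setting $t=1$ and letting $s\to0$ in (5) gives (c) with $w=\nabla T$ on $\mathcal U$. Conversely, (c) gives $t\,\pi(tx)=\int_0^tw(ux)\,du$, which implies (b).

For the last claim, the hypotheses make $\nabla T$ a probability vector on $\mathcal U$. The integral $\Phi(x)=\int_0^1T(tx)\,dt/t$ converges because $|T(tx)|\le t\|x\|_\infty$. By bounded convergence, it has the continuous gradient $\pi(x)=\int_0^1\nabla T(tx)\,dt$ on $\mathcal U$. This gradient satisfies $\langle\pi(x),x\rangle=T(x)$. At ties, define $\pi$ as any limit point from $\mathcal U$. Uniqueness follows from (5). $\square$

Condition (b) says that halving the temperature can at most halve the probability of an action. For resmax, the partial derivative of the backup at a non-greedy action is $A\eta^2/(A\eta+\delta_a)^2$, and indeed
$$\int_0^1\frac{A\eta^2}{(A\eta+t\delta_a)^2}\,dt=\frac{\eta}{A\eta+\delta_a}.$$
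Resmax is thus an inverse-square policy run at a random temperature.

## 6 Random Temperature with Continuous Actions

The formula for resmax depends on the number of actions, but the construction of Section 3 does not. We apply it to entropy-regularized Gaussian policies, similar to those of soft actor-critic (Haarnoja et al., 2018).

Let $\mathcal A\subset\mathbb R^d$ be compact and convex, with $0\in\mathcal A$ and $|a|\le L$ on $\mathcal A$, where $L\ge1$. Let $\Pi$ be the Euclidean projection onto $\mathcal A$, and let $D(x)\doteq|x-\Pi x|$. Given $\beta\ge1$, set
$$\Lambda=1000\beta Ld,\qquad M=\Lambda^{12},\qquad \ell=13\log\Lambda.$$

For $\theta=(m,S)$ with $S$ symmetric positive definite, put $X=m+SZ$ and let $w_\theta$ be the law of $\Pi X$. The penalty favors entropy and discourages leaving the action set:
$$\Omega(m,S)\doteq M\,\mathbb E[D(X)]-\log\det S-c_0. \tag{6}$$
The constant $c_0$ makes the minimum zero. We have
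$$\mathbb E[D(X)]+L\ \ge\ \mathbb E|X|\ \ge\ \max\big(|m|,\sqrt{2/\pi}\,\|S\|\big), \tag{7}$$
so $\Omega$ has compact sublevel sets. Gaussian expectations of bounded functions are continuous in $\theta$. All the required optimizers therefore exist.

**Theorem 6.1.** Let $\pi$ be the random-temperature policy for (6). Its backup is a non-expansion. Moreover, let $q:\mathcal A\to[0,1]$ be concave and $L$-Lipschitz, and let $\hat q:\mathcal A\to[0,1]$ be arbitrary. Then, for a universal constant $C$ and $a\sim\pi(\hat q)$,
$$\max q-\mathbb E[q(a)]\le Cd\ell\Big(\frac1\beta+\beta\,\mathbb E\big[(\hat q(a)-q(a))^2\big]\Big). \tag{8}$$
Consequently, if every $q_n$ is concave and $L$-Lipschitz and $1\le R\le N$, the choice $\beta=\sqrt{N/R}$ gives
$$\mathrm{Reg}_N=O\big(d\sqrt{NR}\,\log(2NLd)\big).$$

The proof shows that each inverse temperature $t$ is useful in one of two ways. Either its Gaussian sees an estimation error of order at least $1/(t\sqrt\ell)$, or that Gaussian is within $O(d/t)$ of optimal. Averaging over $t$ combines the two cases. We need the following lemma, proved in Appendix A.

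**Lemma 6.2.** Let $\ell\ge2$ and $r=\ell^{-1/2}$. Let $f:\mathbb R^d\to\mathbb R$ be convex and $(e^\ell/2)$-Lipschitz, and put $F(u)=\mathbb E f(u+Z)$. If
$$|\nabla F(0)|\le r/250\qquad\text{and}\qquad\tfrac12I\preceq\nabla^2F(0)\preceq2I,$$
then $F(0)\le\inf f+16d$.

*Proof of Theorem 6.1.* Non-expansion is Property 3.1. For (8), we work with the losses $f=1-q$ and $g=1-\hat q$, and write $f_*=\min f$. For $t\in[0,\beta]$, the parameter $\theta_t=(m,S)$ minimizes
$$t\,\mathbb E[g(\Pi X)]+M\,\mathbb E[D(X)]-\log\det S. \tag{9}$$
Under this parameter, define
$$G_t=\mathbb E[g(\Pi X)],\qquad \sigma_t^2=\mathbb E[(f-g)^2(\Pi X)].$$
The squared error in (8) is $\sigma^2=\frac1\beta\int_0^\beta\sigma_t^2\,dt$. With $r=\ell^{-1/2}$, call $t\in[1,\beta]$ *accurate* if $t\sigma_t\le r/500$.

**Step 1: the Gaussian stays close to $\mathcal A$.** The function $D$ is convex with $D(0)=0$, so $D(X/2)\le D(X)/2$. Comparing $(m,S)$ with $(m/2,S/2)$ in (9) gives
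$$M\,\mathbb E[D(X)]\le2(t+d)\le\Lambda.$$
By (7), $|m|\le2L$ and $\|S\|\le3L$. It follows that $(\mathbb E|X|^3)^{1/3}\le6L\sqrt d\le\Lambda$. Since $D(X)\le|X|$, the Cauchy–Schwarz inequality gives
$$\mathbb E[D(X)^2]\le\big(\mathbb E[D(X)]\,\mathbb E|X|^3\big)^{1/2}\le\Lambda^{-4}. \tag{10}$$
At $t=0$, the bound on $\|S\|$ also shows that $c_0\ge-d\log(3L)$.

**Step 2: an accurate Gaussian meets the conditions of the lemma.** Fix an accurate $t$. Extend $f$ to $\mathbb R^d$ by $\bar f(x)=\min_{a\in\mathcal A}\{f(a)+L|x-a|\}$. This function is convex and $L$-Lipschitz, and it equals $f$ on $\mathcal A$. Writing $x=m+Sz$, define
$$\tilde f(z)=t\bar f(x)+MD(x),\qquad \tilde g(z)=t\,g(\Pi x)+MD(x).$$
We have $|\bar f(x)-f(\Pi x)|\le LD(x)$, so (10) gives
$$\big(\mathbb E[(\tilde f-\tilde g)^2(Z)]\big)^{1/2}\le t\sigma_t+tL\Lambda^{-2}\le r/250. \tag{11}$$

Let $v$ be a unit vector. In (9), replace the law of $Z$ by $\mathcal N(sv,I)$, or by $\mathcal N(0,I+svv^\top)$. Both perturbations stay in the Gaussian family, and the second adds $\frac12\log(1+s)$ to $\log\det S$. Differentiating the Gaussian densities at $s=0$ yields the optimality conditions
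$$\mathbb E[\tilde g(Z)\langle v,Z\rangle]=0,\qquad \mathbb E[\tilde g(Z)(\langle v,Z\rangle^2-1)]=1.$$

Let $F(u)=\mathbb E\tilde f(u+Z)$. The same two expectations, with $\tilde f$ in place of $\tilde g$, equal $\langle v,\nabla F(0)\rangle$ and $v^\top\nabla^2F(0)v$. By (11) and Cauchy–Schwarz,
$$|\nabla F(0)|\le r/250,\qquad |v^\top\nabla^2F(0)v-1|\le\sqrt2\,r/250\le\tfrac12. \tag{12}$$

The function $\tilde f$ is convex, and $|\partial_v\tilde f|\le(tL+M)|Sv|\le2M|Sv|$ almost everywhere. Its Lipschitz constant is thus at most $6LM\le e^\ell/2$, and Lemma 6.2 applies. Using (11) and $\inf\tilde f\le tf_*$, we obtain
$$tG_t+M\,\mathbb E[D(X)]=\mathbb E\tilde g(Z)\le F(0)+1\le tf_*+17d. \tag{13}$$

**Step 3: an accurate Gaussian has a small penalty.** Accuracy gives $tG_t\ge tf_*-1$. By (13), $M\,\mathbb E[D(X)]\le18d$. Next, (12) and Gaussian integration by parts give
$$\tfrac12\le v^\top\nabla^2F(0)v=\mathbb E[\partial_v\tilde f(Z)\langle v,Z\rangle]\le2M|Sv|.$$
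Every eigenvalue of $S$ is therefore at least $1/(4M)$. With the bound on $c_0$ from Step 1,
$$\Omega(\theta_t)\le18d+d\log(12LM)\le2d\ell. \tag{14}$$

**Step 4: average over the temperature.** By (2), the expected estimated loss of the whole policy is $\min_\theta\{\mathbb E_{w_\theta}[g]+\Omega(\theta)/\beta\}$. For every accurate $t$, substituting $\theta_t$ and using (13) and (14) gives
$$\mathbb E[g(a)]\le f_*+\frac{17d}{t}+\frac{2d\ell}{\beta}. \tag{15}$$

Let $t_*$ be the supremum of the accurate values of $t$, or $1$ if there are none. Inequality (15) holds at $t_*$: by taking a limit in the first case, and because $g\le1$ in the second. No $t\in(t_*,\beta]$ is accurate, so
$$\beta\sigma^2\ge\int_{t_*}^\beta\frac{dt}{500^2\,\ell\,t^2}=\frac1{500^2\,\ell}\Big(\frac1{t_*}-\frac1\beta\Big).$$
Substituting this bound on $1/t_*$ into (15), and using $\mathbb E[f(a)]\le\mathbb E[g(a)]+\sigma$, gives
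$$\mathbb E[f(a)]-f_*\le\sigma+\frac{17d+2d\ell}{\beta}+17\cdot500^2\,d\ell\beta\sigma^2.$$
Since $\sigma\le1/\beta+\beta\sigma^2$, this proves (8). Summing (8) over rounds gives the regret bound. $\square$

For contextual bandits, Theorem 6.1 gives regret $\tilde O(d\sqrt{N\log|\mathcal F|})$, and Appendix B gives a matching lower bound. Up to logarithms, exploring concave values in $d$ dimensions costs as much as exploring $d^2$ unrelated actions.

## 7 Conclusion

The two properties sought in resmax have a common source. Averaging a regularized greedy policy uniformly over inverse temperatures makes its backup a non-expansion. Among gradient policies with regular backups, every non-expansion comes from such an average over temperatures. In the cases studied here, the same average yields square-root regret. It removes root finding from mellowmax, and it gives a near-optimal Gaussian policy for concave action-values.

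Two questions remain. One is to bound the estimation error $R$ when values are learned by bootstrapping, which will require assumptions on how states are reached. The other is whether Theorem 6.1 survives when the Gaussian is trained by local gradient steps. Steps 2 and 3 use only stationarity and the bounds of Step 1, whereas Steps 1 and 4 use global optimality.

## A A Stationary Gaussian Is Nearly Optimal

We prove Lemma 6.2. Controlling a convex function through the Hessian of its Gaussian smoothing is an idea from Lattimore & György (2023) and Fokkema et al. (2024). Inequality (16) below is a form of the dimension-free Harnack inequality of Wang (1997).

*Proof.* Fix a unit vector $v$, and let $h(u)=v^\top\nabla^2F(u)v$. Splitting the Gaussian into two independent halves gives $h(u)=\mathbb E h_0(u+Z/\sqrt2)$, where
$$h_0(u)=\partial_v^2\,\mathbb Ef(u+Z/\sqrt2)=\sqrt2\,\mathbb E\big[\partial_vf(u+Z/\sqrt2)\langle v,Z\rangle\big].$$
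Convexity and the Lipschitz bound give $0\le h_0\le e^\ell$.

Suppose $|u-u'|\le r$. Let $W$ be the density of $\mathcal N(u,I/2)$ with respect to $\mathcal N(u',I/2)$. Under the latter law, $(\mathbb EW^\ell)^{1/\ell}=e^{(\ell-1)|u-u'|^2}\le e$. Hölder's inequality and the bound $h_0\le e^\ell$ now give
$$h(u)=\mathbb E[h_0W]\le e\,\big(\mathbb E h_0^{\ell/(\ell-1)}\big)^{1-1/\ell}\le e^2\,h(u')^{1-1/\ell}. \tag{16}$$

Apply (16) in both directions between $0$ and $u$. Since $\frac12\le h(0)\le2$ and $\ell\ge2$, we get $(2e^2)^{-2}\le h(u)\le2e^2$. Hence
$$\tfrac1{219}I\preceq\nabla^2F(u)\preceq15I\qquad\text{for }|u|\le r.$$

On the sphere $|u|=r$, this gives $\langle\nabla F(u),u\rangle\ge r^2/219-r^2/250>0$. The minimum of $F$ over the ball is therefore attained at an interior point $u_*$, where $\nabla F(u_*)=0$. By convexity, $F(u_*)\ge F(0)-r|\nabla F(0)|\ge F(0)-1$.

For any $y$, convexity of $f$ and Gaussian integration by parts give
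$$f(y)\ge\mathbb E\big[f(u_*+Z)+\langle\nabla f(u_*+Z),\,y-u_*-Z\rangle\big]=F(u_*)-\operatorname{tr}\nabla^2F(u_*).$$
The right side is at least $F(0)-1-15d\ge F(0)-16d$. $\square$

## B Is the Dependence on the Dimension Optimal?

It is, up to logarithms. We adapt a family of functions that Bakhtiari et al. (2025) used to bound the information ratio of convex bandits from below.

*Property* B.1. Let $d\ge60$, $k\ge1$ and $n\ge d^4$ be integers, and put $N=kn$. There is a class $\mathcal F$ of mean reward functions, on $k$ contexts and the unit ball of $\mathbb R^d$, with $\log|\mathcal F|\le9k\log d$. Its members are concave and $1$-Lipschitz in the action. With Bernoulli rewards and each context shown $n$ times in a row, every algorithm suffers, on some member of $\mathcal F$,
$$\mathrm{Reg}_N\ge\frac{d\sqrt{kN}}{400}\ge\frac d{1200}\sqrt{\frac{N\log|\mathcal F|}{\log d}}.$$

*Proof.* Put $\epsilon=1/d$ and $\alpha=d^2/(200\sqrt n)\le1/200$. For a unit vector $y$, define
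$$B_y(a)=(1+\epsilon-|a-y|)_+^2,\qquad f_y(a)=|a|^2-B_y(a),\qquad q_y=\tfrac12-\alpha f_y.$$
We can write $f_y(a)=2\langle a,y\rangle-1+\psi(|a-y|)$, where $\psi(s)=s^2-(1+\epsilon-s)_+^2$ is convex and increasing on $[0,\infty)$. So $f_y$ is convex. On the unit ball it is $6$-Lipschitz and takes values in $[-1,1]$.

We have $f_y(y)\le-2\epsilon$ and $f_y(a)\ge-B_y(a)$. Any action with $B_y(a)\le\epsilon$ therefore has regret at least $\alpha\epsilon$ under $q_y$.

Fix $a$, and let $v$ be a unit vector with $a=|a|v$. The distance from $y$ to the line spanned by $v$ is at least $1-\langle v,y\rangle^2$. Thus $B_y(a)\le(\epsilon+\langle v,y\rangle^2)^2$. For $y$ uniform on the sphere, $\mathbb E\langle v,y\rangle^8\le105/d^4$, and so
$$\mathbb E_y[B_y(a)^2]\le8(\epsilon^4+105/d^4)=848/d^4\qquad\text{for every }a. \tag{17}$$

By Carathéodory's theorem, some distribution $\nu$ on at most $d^8+1$ unit vectors has the same moment tensor $\mathbb E[y^{\otimes8}]$. It also satisfies (17). Let $\mathcal F$ consist of all ways of assigning to each context a function $q_y$ with $y$ in the support of $\nu$. Draw these $k$ vectors independently from $\nu$.

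Fix one context and its vector $y$, which is independent of all earlier rounds. Compare its $n$ rounds with a run in which the mean reward is $\frac12-\alpha|a|^2$. The actions in this comparison run are independent of $y$. By (17) and Markov's inequality, the expected fraction of them with $B_y(a)>\epsilon$ is at most $848/d^2\le\frac14$.

All mean rewards lie in $[\frac14,\frac34]$. By the chain rule, the relative entropy of the comparison run with respect to the true run, averaged over $y$, is at most
$$\tfrac{16}{3}\,\alpha^2n\cdot848/d^4\le\tfrac18.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\frac14$. In the true run, at least half of the actions therefore satisfy $B_y(a)\le\epsilon$ in expectation.

Each context contributes expected regret at least $\alpha\epsilon n/2=d\sqrt n/400$. Summing over the $k$ contexts proves the bound on average over $\mathcal F$, and hence for some member. $\square$
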